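# A Depth Hierarchy for Neural Models over Boolean Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether every extra layer makes a deep model more expressive efficient is a basic question in probabilistic ML. Martens and Medabalimi (2014) proved such a *depth hierarchy* for sum-product networks, and noted that for other deep models it was only conjectured. We prove it, under their definition and over Boolean variables, for several standard neural models. First, take any sigmoid, tanh or SiLU architecture on $n$ bits with $L\ge2$ hidden layers and $p$ weights. For almost all weights, a shallower network needs $2^n/L-p$ parameters to compute the same function, even as a limit in which its weights diverge. Second, we obtain exponential separations between all consecutive depths of energy-based models, autoregressive models and softmax transformers. The proof takes the prime-number obstruction that separates monotonic from squared circuits and iterates it, once per layer, through the Ax–Schanuel theorem. Our bounds are unconditional. They rule out arbitrarily accurate approximation, but do not quantify the error.

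## 1 Introduction

We stack layers in probabilistic models because we expect depth to buy compactness. One hidden layer can already encode any function of $n$ bits, so the representational benefit of more layers must be measured in model size, that is, in *expressive efficiency*.

Martens and Medabalimi (2014) say that a model class *efficiently captures* a family of distributions if they lie in the closure of the distributions encoded by polynomial-size models. Building on Raz and Yehudayoff (2009), they proved that decomposable and complete sum-product networks capture more with each added layer. They also pointed out that such a hierarchy was widely conjectured for other deep models and established for none.

Strong depth separations have since been found for neural networks on *real* inputs (Eldan and Shamir 2016; Telgarsky 2016), including a full hierarchy for ReLU networks (Safran 2026). These results do not apply to bits or tokens. To our knowledge, the following question is still open: *does every additional layer increase the expressive efficiency of neural models over Boolean variables?*

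We answer it positively for the models in Table 1. Our starting point is the separation of monotonic from squared circuits by Loconte, Mengel and Vergari (2025). There, a tiny circuit outputs exponentially many distinct primes, whose square roots are too independent for a small structured circuit to reproduce. We show that the first layer of a neural model also produces exponentially many primes, now in a polynomial ring. Each later layer exponentiates the numbers it receives and raises them to a new level of independence. A shallower model can follow on only about as many inputs per level as it has parameters.

**Contributions.** We first show that almost every deep network is almost maximally hard for all shallower ones (Section 3). We derive this from a general lower bound for a structure that we call a *ladder* (Section 4). We then apply the bound to density models and transformers (Section 5), and discuss what it does not imply (Section 6).

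| Target | Competing model | Parameters it needs |
|---|---|---|
| Network with $L\ge2$ hidden layers | $L-1$ hidden layers | $2^n/L-p$ |
| Energy-based or autoregressive model with $L\ge1$ hidden layers | $L-1$ hidden layers, any discrete latent variables | $2^n/(L+1)-p-1$ |
| Transformer with $L+1$ layers, one head, dimension 4 | $L$ layers | $\dfrac{2^n-(L+1)n}{4(n+1)^2+L}$ |

*Table 1: Our lower bounds. Here $p$ is the number of weights of the target network.*

## 2 From Neural Networks to Exponential Circuits

We write $[m]$ for $\{1,\dots,m\}$ and $\mathcal X$ for a subset of $\{0,1\}^n$. We consider activations of the form

$$\varphi(z)=a(z)+\frac{b(z)}{1+e^{z}},\qquad a,b\in\mathbb Q[z],\quad b\ne0. \tag{1}$$

These include the sigmoid $\sigma(z)$, the SiLU $z\sigma(z)$, and $\tanh(z/2)$, which gives tanh networks after rescaling the weights.

**Definition 1 (Network).** A *network* with $L$ hidden layers of widths $m_1,\dots,m_L\ge1$ and weights $\theta\in\mathbb R^p$ has pre-activations

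$$y^{(1)}_u(x)=\theta^{(1)}_{u0}+\sum_{i=1}^n\theta^{(1)}_{ui}x_i,\qquad y^{(k+1)}_v(x)=\theta^{(k+1)}_{v0}+\sum_{u=1}^{m_k}\theta^{(k+1)}_{vu}\,\varphi\big(y^{(k)}_u(x)\big).$$

We set $m_{L+1}=1$, and the output is $f_\theta=y^{(L+1)}_1$.

Our lower bounds hold against a much larger class of models. Fix a countable set $A\subset\mathbb R$ of architectural constants, say the computable reals. We call a function *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with coefficients in $A$. Examples are sums, products, quotients, square roots, maxima and layer normalization, each set to $0$ where undefined.

**Definition 2 (Exponential circuit).** An *exponential circuit* $c$ with $s$ parameters is a finite computational graph with three kinds of units:

- an *input* unit holds a variable $x_i$ or a parameter $w_j$, $j\in[s]$;
- an *algebraic* unit applies a semialgebraic function to any number of units;
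- an *exponential* unit maps its argument $z$ to $e^z$.

We denote the output by $c_w(x)$. The *depth* of a unit is the largest number of exponential units on a path ending at it, and the depth of $c$ is the largest depth of a unit.

For each $x$, the argument of each depth-one exponential unit is a function of $w$. The *bottom rank* $r$ of $c$ is the dimension of the $\mathbb Q$-span of all these functions.

A network with $L$ hidden layers is an exponential circuit of depth $L$. It has $r\le s$, because its first pre-activations are integer combinations of its parameters. Note that we never charge for the number of units, so parameters may be shared freely.

**Expressive efficiency.** Following Martens and Medabalimi (2014), we take closures. No bound is placed on the parameters.

**Definition 3 (Capturing).** A circuit $c$ *captures* a function $f$ on $\mathcal X$ if
$$\inf_w\max_{x\in\mathcal X}|c_w(x)-f(x)|=0.$$
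It captures a distribution $P$ if $P$ is a limit of distributions proportional to $c_w$.

**Primes as a source of hardness.** The following result is the template for ours, although our proofs do not invoke it.

**Theorem 0 (Loconte, Mengel and Vergari 2025).** *There is a function of $d$ Boolean variables that has a structured monotonic circuit of size $O(d)$, while every real structured circuit whose square equals it has size $2^{\Omega(\sqrt d)}$.*

Wang and Van den Broeck (2025) obtained such a separation independently. Its proof builds on Fawzi et al. (2015) and Glasser et al. (2019); see also Lee and Wei (2014). It has two steps. A simple function is shown to take exponentially many prime values. Then the square root of each prime is seen to lie outside the field generated by the previous ones. We keep the first step, and in the second we replace square roots by exponentials.

## 3 A Limitation of Shallower Networks

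**Theorem 1.** *Fix a network architecture with $L\ge2$ hidden layers and $p$ weights. For Lebesgue-almost every $\theta$, the following holds for all $\mathcal X\subseteq\{0,1\}^n$. If an exponential circuit of depth at most $L-1$, with $s$ parameters and bottom rank $r$, captures $f_\theta$ on $\mathcal X$, then*

$$|\mathcal X|\le r+(L-1)s+Lp .$$

*In particular, a network with fewer than $L$ hidden layers that captures $f_\theta$ on $\{0,1\}^n$ has at least $2^n/L-p$ parameters.*

Appendix A.4 gives the proof. The target may have a single unit per layer, so that $p=n+2L+1$. The bound is then tight up to a factor $O(nL)$ whenever $Lp\le2^{n-1}$, since one hidden layer of $2^n$ units interpolates any function on the cube (Pinkus 1999).

**The shallower network errs almost everywhere.** There are finitely many sets $\mathcal X$. Hence for each shallower architecture there is an $\varepsilon>0$ such that, whatever its weights, it is $\varepsilon$-close to $f_\theta$ on at most $L(s+p)$ inputs.

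**Hard weights can be rational.** For a fixed activation, only finitely many shallower architectures have fewer than $2^n/L-p$ parameters. The set of $\theta$ for which one of them captures $f_\theta$ on the cube is closed, and by Theorem 1 it is null. Its complement is therefore open and dense.

## 4 Ladders

The proof needs to know when exponentials are algebraically independent. Over $\mathbb Q$, this is the subject of Schanuel's conjecture. Over a suitable countable field, the same statement is a consequence of a theorem of Ax (1971).

We call real numbers *independent modulo* a $\mathbb Q$-vector space $W$ if no nontrivial rational combination of them lies in $W$.

**Fact 1 (Kirby 2010, Theorem 1.2, Lemma 3.3 and Remark 3.4).** *There is a countable field $C$ with $A\subseteq C\subset\mathbb R$, closed under $\exp$, with the following property. If $z_1,\dots,z_N\in\mathbb R$ are independent modulo $C$, then $C(z_1,\dots,z_N,e^{z_1},\dots,e^{z_N})$ has transcendence degree at least $N$ over $C$.*

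The field is the exponential-algebraic closure of $A$, and we fix it from now on. We write $\operatorname{td}K$ for the transcendence degree of a field $K$ over $C$, and $\operatorname{ld}V$ for $\dim_{\mathbb Q}(V+C)/C$.

**Definition 4 (Ladder).** A *ladder* of height $h\ge1$ over $\mathcal X$ with $p$ parameters consists of $\theta\in\mathbb R^p$ and real numbers $y^{(k)}_u(x)$, for $2\le k\le h+1$, $u\in[m_k]$ and $x\in\mathcal X$, where $m_k\ge1$ and $m_{h+1}=1$. Define the fields

$$T_1=C(\theta_1,\dots,\theta_p,e^{\theta_1},\dots,e^{\theta_p}),\qquad T_k=T_{k-1}\big(e^{y^{(k)}_u(x)}:u\in[m_k],\,x\in\mathcal X\big).$$

We require two properties.

**(L1)** The numbers $y^{(2)}_u(x)$, over all $u$ and $x$, lie in $T_1$ and are independent modulo $C$.

**(L2)** For $2\le k\le h$ there are a positive integer $\beta_k$ and coefficients $\alpha^{(k)}_v(x),\kappa^{(k)}_{vu}(x)\in T_{k-1}$ such that

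$$y^{(k+1)}_v(x)=\alpha^{(k)}_v(x)+\sum_{u=1}^{m_k}\frac{\kappa^{(k)}_{vu}(x)}{\beta_k+e^{y^{(k)}_u(x)}},$$

and for each $x$ the rows of the matrix $\kappa^{(k)}(x)$ are linearly independent over $\mathbb Q$.

The *output* of the ladder is $y^{(h+1)}_1$.

Only (L1) compares different inputs, and this is where primes enter. On Boolean inputs, the first layer is a rational function of its weights and of $\tau_{ui}=\exp\theta^{(1)}_{ui}$, a substitution also used by Bartlett and Williamson (1996) and Li et al. (2026). Its denominators are

$$\pi_{u,x}=1+\tau_{u0}\prod_{i=1}^n\tau_{ui}^{x_i}. \tag{2}$$

These are $m_12^n$ distinct primes of the polynomial ring in $\tau$.

**Proposition 1.** *For every architecture with $L\ge1$ hidden layers, almost every $\theta$ and every $\mathcal X$, the pre-activations $y^{(2)},\dots,y^{(L+1)}$ form a ladder of height $L$ over $\mathcal X$.*

**Theorem 2.** *Let $f$ be the output of a ladder of height $h\ge2$ over $\mathcal X$ with $p$ parameters. If an exponential circuit of depth at most $h-1$, with $s$ parameters and bottom rank $r$, captures $f$ on $\mathcal X$, then*

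$$|\mathcal X|\le r+(h-1)s+hp .$$

We prove it in Appendix A.3 by following the ladder and the circuit together, one level at a time. At each level, Fact 1 turns linear independence of the pre-activations into algebraic independence of their exponentials, at the cost of discarding $s+p$ inputs. Then (L2) yields linear independence at the next level. The circuit runs out of levels first, so every input must have been discarded. The quantity we track, transcendence degree minus linear dimension, is the predimension used by Zilber (2005) and Kirby (2010).

**Can diverging weights simulate a layer?** Capturing allows limits, and limits of networks include thresholds and derivatives of the activation. We must show that they cannot create a new level of exponentials.

**Lemma 1.** *Suppose that an exponential circuit of depth at most $D$, where $D\ge1$, with $s$ parameters and bottom rank $r$, captures $f$ on $\mathcal X$. Then there are fields $C\subseteq E_0\subseteq\dots\subseteq E_D\subseteq\mathbb R$ and finite-dimensional $\mathbb Q$-spaces $V_1,\dots,V_D\subset\mathbb R$ such that $f(\mathcal X)\subseteq E_D$, $\operatorname{ld}V_1\le r$, and for every $k\in[D]$:*

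1. *$V_k\subseteq E_{k-1}$;*
2. *$e^v$ is algebraic over $E_k$ for all $v\in V_k$;*
3. *$\operatorname{td}E_k\le s+\operatorname{ld}V_k$.*

Appendix A.2 proves this by evaluating the circuit on formal series. Item 3 is in the spirit of Abhyankar's inequality for valued fields and of the valuation inequality of Wilkie (1996). We give a direct proof.

## 5 Separating Density Models and Transformers

**Energy-based and autoregressive models.** A network $f_\theta$ defines a distribution in two common ways. The *energy-based* distribution is $P(x)\propto e^{f_\theta(x)}$ on $\{0,1\}^n$. We call a full-support distribution on $\{0,1\}^{n+1}$ *autoregressive with last logit $f_\theta$* if $P(x_{n+1}=1\mid x)=\sigma(f_\theta(x))$. Its other conditionals are arbitrary.

**Theorem 3.** *Fix a network architecture with $L\ge1$ hidden layers and $p$ weights. For almost every $\theta$, let $P$ be either kind of distribution defined by $f_\theta$. If an exponential circuit of depth at most $L$, with $s$ parameters and bottom rank $r$, captures $P$, then*

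$$2^n\le r+L(s+1)+(L+1)p .$$

We prove it in Appendix A.5. To see what it covers, take networks with at most $L-1$ hidden layers, evaluate them at binary vectors, exponentiate their outputs, and combine the results by sums, products and quotients. Every such model has depth at most $L$ and $r\le s$. This includes energy-based models, autoregressive models in any variable order, and their mixtures. It also includes such models with any number of discrete latent variables, because summing these out adds no parameters.

**Corollary 1 (Depth hierarchy).** *For every activation (1) and every $L\ge1$, energy-based models with $L$ hidden layers efficiently capture strictly more distributions over Boolean variables than those with $L-1$ hidden layers. The same holds for autoregressive models. In both cases the gap is between polynomial size and size $\Omega(2^n)$.*

**Transformers.** A transformer reads a start token at position $0$, followed by $x_1,\dots,x_n$. It embeds each token together with its position, applies $L$ multi-head softmax attention layers, and reads the logit of the next bit at position $n$.

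We allow any attention mask, and attention scores that are any semialgebraic function of the two states involved. Around the attention layers we allow residual connections and any position-wise semialgebraic maps. All of these may depend on parameters and positions. This covers ReLU feed-forward blocks of any depth, optional layer normalization, and learned, sinusoidal or rotary encodings. Since $\sigma$ is a homeomorphism onto $(0,1)$, capturing the logits is the same as capturing the next-token probabilities.

**Theorem 4.** *For all $n,L\ge1$ there is an attention-only transformer with $L+1$ layers, one head per layer and embedding dimension $4$, with the following property. If an $L$-layer transformer with $s$ parameters and $H$ heads in its first layer captures its logits on $\{0,1\}^n$, then*

$$2^n\le 4(n+1)^2H+Ls+(L+1)n .$$

If each head has a parameter of its own, then $H\le s$, which gives the bound in Table 1. Appendix A.6 contains the construction, and extends it to SiLU and SwiGLU feed-forward blocks. Here the primes are the softmax normalizers of the first layer. They are weighted sums of the input bits, much like the sum function behind Theorem 0.

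## 6 How Robust Is the Hierarchy?

Our theorems show that the best approximation error is positive, but give no explicit lower bound on it. At this level of generality the error can be tiny. If $m_1=1$, then $f_\theta$ is a smooth function of a single linear form, and one hidden layer of moderate size approximates it well.

For the same reason, we obtain no lower bound for Boolean-valued functions. There, the classical separations concern the first few layers and bounded weights (Hajnal et al. 1993; Martens et al. 2013); see Li et al. (2026) for recent work on sigmoid circuits. At inverse-polynomial accuracy, separating larger constant depths of ReLU networks on the cube would separate threshold circuits (Vardi and Shamir 2020).

**Open Question 1.** How fast does the best error of a shallower network decay with its size, when the target is wide?

For finite-precision transformers, Chen, Peng and Wu (2024) prove polynomial size lower bounds for decoders, and Yang, Cadilhac and Chiang (2025) prove a depth hierarchy for language recognition. These results concern discrete outputs and are incomparable with Theorem 4. Ours concerns probabilities, is exponential at each fixed length, and allows infinite precision.

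Two other lines of work are close to ours. Almost-everywhere statements like Theorem 1 are known for convolutional arithmetic circuits (Cohen, Sharir and Shashua 2016), and Fefferman (1994) recovers a generic tanh network from the complex singularities of its output on real inputs. Field-theoretic lower bounds go back at least to Strassen (1974) and Shamos and Yuval (1976). What we add is an obstruction that counts layers on a finite domain and survives limits.

Our method does not treat softplus or the exact GELU. It also gives no hierarchy for plain ReLU networks or sigmoid belief networks, whose depth as exponential circuits does not grow with their number of layers.

**Open Question 2.** Do ReLU networks and sigmoid belief networks over Boolean variables have a depth hierarchy in the sense of Definition 3?

## 7 Conclusion

We proved the conjectured depth hierarchy, in the sense of Martens and Medabalimi, for sigmoid, tanh and SiLU models and for softmax transformers over Boolean variables. Removing one layer from a generic network forces a size close to that of a lookup table. The cause is arithmetic: as with squared circuits, a small model can generate exponentially many primes, and a nonlinearity turns them into numbers that another small model cannot reach.

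## References

- Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93.
- Bartlett, P.; Williamson, R. 1996. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation* 8.
- Chen, L.; Peng, B.; Wu, H. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- Cohen, N.; Sharir, O.; Shashua, A. 2016. On the expressive power of deep learning: a tensor analysis. *COLT*.
- van den Dries, L.; Macintyre, A.; Marker, D. 1997. Logarithmic-exponential power series. *J. London Math. Soc.* 56.
- Eldan, R.; Shamir, O. 2016. The power of depth for feedforward neural networks. *COLT*.
- Fawzi, H.; Gouveia, J.; Parrilo, P.; Robinson, R.; Thomas, R. 2015. Positive semidefinite rank. *Mathematical Programming* 153.
- Fefferman, C. 1994. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- Glasser, I.; Sweke, R.; Pancotti, N.; Eisert, J.; Cirac, J. I. 2019. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*.
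- Hajnal, A.; Maass, W.; Pudlák, P.; Szegedy, M.; Turán, G. 1993. Threshold circuits of bounded depth. *JCSS* 46.
- Kirby, J. 2010. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42. arXiv:0810.4285.
- Lee, T.; Wei, Z. 2014. The square root rank of the correlation polytope is exponential. arXiv:1411.6712.
- Li, J.; Reichman, D.; Williams, R.; Wu, T. 2026. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.
- Loconte, L.; Mengel, S.; Vergari, A. 2025. Sum of squares circuits. *AAAI*.
- Martens, J.; Chattopadhyay, A.; Pitassi, T.; Zemel, R. 2013. On the representational efficiency of restricted Boltzmann machines. *NeurIPS*.
- Martens, J.; Medabalimi, V. 2014. On the expressive efficiency of sum product networks. arXiv:1411.7717.
- Pinkus, A. 1999. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.
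- Raz, R.; Yehudayoff, A. 2009. Lower bounds and separations for constant depth multilinear circuits. *Computational Complexity* 18.
- Safran, I. 2026. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- Shamos, M.; Yuval, G. 1976. Lower bounds from complex function theory. *FOCS*.
- Strassen, V. 1974. Polynomials with rational coefficients which are hard to compute. *SIAM J. Computing* 3.
- Telgarsky, M. 2016. Benefits of depth in neural networks. *COLT*.
- Vardi, G.; Shamir, O. 2020. Neural networks with small weights and depth-separation barriers. *NeurIPS*.
- Wang, B.; Van den Broeck, G. 2025. On the relationship between monotone and squared probabilistic circuits. *AAAI*.
- Wilkie, A. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS* 9.
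- Yang, A.; Cadilhac, M.; Chiang, D. 2025. Knee-deep in C-RASP: a transformer depth hierarchy. *NeurIPS*.
- Zilber, B. 2005. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Ann. Pure Appl. Logic* 132.

## A Proofs

### A.1 Preliminaries

Besides Fact 1, we use one published result. For an ordered abelian group $\Gamma$, the Hahn field $\mathbb H=\mathbb R((t^\Gamma))$ consists of the formal sums $z=\sum_\gamma z_\gamma t^\gamma$ with real coefficients and well-ordered support. The valuation $\nu(z)$ is the least exponent in the support, with $\nu(0)=\infty$.

The *finite* elements form the ring $\mathcal O=\{\nu\ge0\}$, and the *infinitesimals* form its maximal ideal $\mathfrak m=\{\nu>0\}$. The *standard part* $\operatorname{st}(z)=z_0$ is a ring homomorphism $\mathcal O\to\mathbb R$ with kernel $\mathfrak m$.

**Fact 2 (van den Dries, Macintyre and Marker 1997).** *The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $(\mathbb R,+,\cdot,<,\exp)$. It is an ordered subfield of a Hahn field $\mathbb H$, with $\mathbb R$ embedded as the constant series, and $e^\epsilon=\sum_{j\ge0}\epsilon^j/j!$ for every infinitesimal $\epsilon\in\mathbb T$.*

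Being an elementary extension means that a first-order sentence with real constants holds in $\mathbb T$ exactly when it holds in $\mathbb R$.

Call $\theta\in\mathbb R^p$ *generic* if the $2p$ numbers $\theta_i,e^{\theta_i}$ are algebraically independent over $C$. Almost every $\theta$ is generic. Indeed, a nonzero polynomial in these quantities is a nonzero analytic function of $\theta$, so it vanishes on a null set, and there are countably many polynomials over $C$.

**Lemma A.1.** *Let $K$ be a field, and let $\pi_1,\dots,\pi_N$ be pairwise non-associate irreducible polynomials over $K$. Then $1,1/\pi_1,\dots,1/\pi_N$ are linearly independent over $K$.*

*Proof.* Suppose that $\lambda_0+\sum_i\lambda_i/\pi_i=0$. After clearing denominators, we see that $\pi_i$ divides $\lambda_i\prod_{j\ne i}\pi_j$. Unique factorization gives $\lambda_i=0$ for all $i\ge1$, and then $\lambda_0=0$. ∎

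### A.2 Limits do not create exponentials

*Proof of Lemma 1.* We replace the limit by a single parameter vector over $\mathbb T$, and then count derivations in two ways.

**Passing to series.** The sentence "for every $\varepsilon>0$ there is $w$ with $|c_w(x)-f(x)|<\varepsilon$ for all $x\in\mathcal X$" is first-order and holds in $\mathbb R$. It therefore holds in $\mathbb T$. Taking $\varepsilon$ infinitesimal gives $w\in\mathbb T^s$ with $\operatorname{st}c_w(x)=f(x)$ for all $x\in\mathcal X$. From now on, all units are evaluated at this $w$.

The value $z$ of an algebraic unit is algebraic over the field generated by $C$ and the inputs of that unit. To see this, substitute the inputs into the polynomials that describe its graph. If $z$ were not a root of any of the resulting nonzero univariate polynomials, all their signs would be constant near $z$. The graph would then contain several points above the same inputs, which is impossible for a function.

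**Defining the fields.** Let $F_k\subseteq\mathbb T$ be the field generated by $C$, by $w$, and by the values of all units of depth at most $k$ at all $x\in\mathcal X$. Let $\Lambda_k$ be the additive group generated by the arguments of all exponential units of depth at most $k$ at all $x\in\mathcal X$. Then $\Lambda_k\subseteq F_{k-1}$ and $\exp\Lambda_k\subseteq F_k$. Set

$$E_k=\operatorname{st}(F_k\cap\mathcal O),\qquad V_k=\operatorname{span}_{\mathbb Q}\operatorname{st}(\Lambda_k\cap\mathcal O).$$

Each $E_k$ is the residue field of $F_k$, and is a subfield of $\mathbb R$ containing $C$. Both $f(\mathcal X)\subseteq E_D$ and item 1 are immediate.

For $y\in\Lambda_k\cap\mathcal O$ we have $e^{\operatorname{st}y}=\operatorname{st}e^y\in E_k$. Every element of $V_k$ has a positive integer multiple of the form $\operatorname{st}y$, which gives item 2.

A rational linear relation among depth-one arguments that holds for all real $w$ also holds in $\mathbb T$. Hence $\operatorname{ld}V_1\le\operatorname{rank}\Lambda_1\le r$.

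It remains to prove item 3. We fix $k$ and drop it from the notation.

**Constructing many derivations.** Let $a_1,\dots,a_m\in F\cap\mathcal O$ have standard parts that are algebraically independent over $C$. We must show that $m\le s+\operatorname{ld}V$.

Let $q$ be the rank of $\Lambda/(\Lambda\cap\mathcal O)$. Choose $y_1,\dots,y_q\in\Lambda$ that are independent in this quotient, and put $b_j=e^{y_j}\in F$. The valuations $\nu(b_j)$ are linearly independent over $\mathbb Z$. Indeed, if $\nu(e^y)=0$, then $e^y$ lies between two positive reals, and so $y$ is finite by monotonicity of $\exp$.

Choose field derivations $\partial_1,\dots,\partial_m$ of $\mathbb R$ that vanish on $C$ and satisfy $\partial_i(\operatorname{st}a_j)=\delta_{ij}$. Choose group homomorphisms $\lambda_1,\dots,\lambda_q\colon\Gamma\to\mathbb Q$ with $\lambda_i(\nu(b_j))=\delta_{ij}$. Define

$$\hat\partial_i z=\sum_\gamma\partial_i(z_\gamma)\,t^\gamma,\qquad \Delta_i z=\sum_\gamma\lambda_i(\gamma)\,z_\gamma\,t^\gamma .$$

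These $m+q$ maps are derivations of $\mathbb H$ that vanish on $C$ and do not enlarge supports. They act on each exponent separately, and each exponent occurs in finitely many terms of $\sum_j\epsilon^j/j!$. They can therefore be applied to this series term by term. Thus each of them, denoted by $\mathfrak d$, satisfies

$$\mathfrak d(e^\epsilon)=e^\epsilon\,\mathfrak d(\epsilon)\qquad\text{for all }\epsilon\in\mathbb T\cap\mathfrak m. \tag{3}$$

Form the square matrix that has, for each of these derivations, the row

$$\big(\mathfrak d a_1,\dots,\mathfrak d a_m,\ \mathfrak d b_1/b_1,\dots,\mathfrak d b_q/b_q\big).$$

Its entries are finite, because the derivations do not lower valuations. We have $\operatorname{st}(\hat\partial_ia_j)=\delta_{ij}$ and $\operatorname{st}(\Delta_ib_j/b_j)=\delta_{ij}$. Moreover, $\operatorname{st}(\Delta_ia_j)=0$ since $\lambda_i(0)=0$. The standard part of the matrix is thus block triangular with identity blocks on the diagonal, so the matrix is invertible.

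Consequently, the restrictions of these derivations to $F$ span an $\mathbb H$-vector space $\mathcal D$ of dimension $m+q$.

**Bounding the number of derivations.** For $\mathfrak d\in\mathcal D$ and $y\in\Lambda$, let

$$\eta_{\mathfrak d}(y)=\mathfrak d(e^y)/e^y-\mathfrak d(y).$$

This expression is additive in $y$. It vanishes on $\Lambda^0=\Lambda\cap(C+\mathfrak m)$, by (3) and because $C$ is closed under $\exp$. We obtain an $\mathbb H$-linear map

$$\mathcal D\to\mathbb H^s\times\operatorname{Hom}(\Lambda/\Lambda^0,\mathbb H),\qquad \mathfrak d\mapsto(\mathfrak d w_1,\dots,\mathfrak d w_s,\eta_{\mathfrak d}).$$

This map is injective. Indeed, a derivation in its kernel vanishes on every unit of depth at most $k$, by induction along the circuit:

- It vanishes on the input units.
- If it vanishes on the argument of an exponential unit, it vanishes on its value, because $\eta_{\mathfrak d}=0$.
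- If it vanishes on the inputs of an algebraic unit, it vanishes on its value. In characteristic zero, a derivation that is zero on a field is zero on all elements algebraic over it.

Finally, $\operatorname{st}$ embeds $(\Lambda\cap\mathcal O)/\Lambda^0$ into $\mathbb R/C$, with an image that spans $(V+C)/C$. Hence $\Lambda/\Lambda^0$ has rank $q+\operatorname{ld}V$. Comparing dimensions gives $m+q\le s+q+\operatorname{ld}V$, as required. ∎

### A.3 The lower bound for ladders

*Proof of Theorem 2.* Apply Lemma 1 with $D=h-1$.

**Merging the circuit with the ladder.** Let $B_1$ be the $\mathbb Q$-span of $\theta_1,\dots,\theta_p$. For $k\ge2$, let $B_k$ be spanned by $B_{k-1}$ and all the numbers $y^{(k)}_u(x)$. For $k\in[h-1]$, set

$$W_k=C+V_k+B_k,\qquad G_k=\text{the subfield of }\mathbb R\text{ generated by }E_k\text{ and }T_k .$$

These have three properties.

**(a)** We have $W_k\subseteq G_k$, and $W_k\subseteq G_{k-1}$ if $k\ge2$. This follows from item 1 of Lemma 1, from $B_1\subseteq T_1$, and from $y^{(k)}_u(x)\in T_{k-1}$, which holds by (L1) and (L2).

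**(b)** The number $e^z$ is algebraic over $G_k$ for every $z\in W_k$. This follows from item 2 of Lemma 1, the definition of $T_k$, and $\exp C\subseteq C$.

**(c)** We have $\operatorname{td}G_k\le s+p+\operatorname{ld}W_k$. To see this, let $z_1,\dots,z_\ell$ be a basis of $W_k$ modulo $C+V_k$. The field $G_k$ is generated over $E_k(\theta)$ by exponentials of elements of $W_k$, and these are algebraic over $E_k(e^{z_1},\dots,e^{z_\ell})$. By item 3 of Lemma 1,
$$\operatorname{td}G_k\le(s+\operatorname{ld}V_k)+p+\ell=s+p+\operatorname{ld}W_k.$$

**The induction.** We construct sets $\mathcal X\supseteq\mathcal X_1\supseteq\dots\supseteq\mathcal X_h$ with

$$|\mathcal X_k|\ge|\mathcal X|-(r+p)-(k-1)(s+p), \tag{4}$$

such that the family
$$Y_k=\big(y^{(k+1)}_u(x):u\in[m_{k+1}],\ x\in\mathcal X_k\big)$$
is independent modulo $W_1$ if $k=1$, and modulo $G_{k-1}$ if $k\ge2$.

**The first level.** By (L1), the numbers $y^{(2)}_u(x)$ are independent modulo $C$. Since $\operatorname{ld}W_1\le r+p$, a maximal subfamily that is independent modulo $W_1$ omits at most $r+p$ of them. We obtain $\mathcal X_1$ by discarding every input $x$ for which some $y^{(2)}_u(x)$ is omitted.

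**From linear to algebraic independence.** Let $k\le h-1$, and enumerate $Y_k$ as $z_1,\dots,z_N$. These numbers lie in $T_k\subseteq G_k$. By the induction hypothesis and (a), they are independent modulo $W_k$.

Apply Fact 1 to $z_1,\dots,z_N$ together with a basis of $W_k$ modulo $C$. By (a) and (b), all these numbers and their exponentials are algebraic over $G'=G_k(e^{z_1},\dots,e^{z_N})$. Hence $\operatorname{td}G'\ge N+\operatorname{ld}W_k$.

By (c), the transcendence degree of $G'$ over $G_k$ is at least $N-(s+p)$. A transcendence basis chosen among the $e^{z_i}$ therefore omits at most $s+p$ of them. We obtain $\mathcal X_{k+1}$ by discarding the corresponding inputs. Then (4) holds for $k+1$, and the numbers

$$\xi_{u,x}=\frac{1}{\beta_{k+1}+e^{y^{(k+1)}_u(x)}},\qquad u\in[m_{k+1}],\quad x\in\mathcal X_{k+1},$$

are algebraically independent over $G_k$.

**From algebraic back to linear independence.** Suppose that a rational combination $\sum_{v,x}q_{v,x}\,y^{(k+2)}_v(x)$, with $x$ ranging over $\mathcal X_{k+1}$, lies in $G_k$. The coefficients in (L2) lie in $T_k\subseteq G_k$, so

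$$\sum_{u,x}\Big(\sum_v q_{v,x}\,\kappa^{(k+1)}_{vu}(x)\Big)\,\xi_{u,x}\in G_k .$$

By algebraic independence, every inner sum is zero. The rows of each $\kappa^{(k+1)}(x)$ are linearly independent over $\mathbb Q$, so all $q_{v,x}$ vanish. Thus $Y_{k+1}$ is independent modulo $G_k$, which completes the induction.

**The last level.** For $x\in\mathcal X_h$ we have shown that $f(x)=y^{(h+1)}_1(x)\notin G_{h-1}$. But Lemma 1 gives $f(x)\in E_{h-1}\subseteq G_{h-1}$. Therefore $\mathcal X_h$ is empty, and (4) yields $|\mathcal X|\le r+(h-1)s+hp$. ∎

### A.4 Almost every network is a ladder

*Proof of Proposition 1.* Take $\theta$ generic and such that $b(y^{(k)}_u(x))\ne0$ for all $k$, $u$ and $x$. The second condition also holds almost everywhere, because each pre-activation is its own bias plus a function of the other weights.

By (1), for every $k\in[L]$ the recursion of Definition 1 has the form displayed in (L2), with $\beta_k=1$ and

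$$\alpha^{(k)}_v(x)=\theta^{(k+1)}_{v0}+\sum_u\theta^{(k+1)}_{vu}\,a\big(y^{(k)}_u(x)\big),\qquad \kappa^{(k)}_{vu}(x)=\theta^{(k+1)}_{vu}\,b\big(y^{(k)}_u(x)\big).$$

The rows of $\kappa^{(k)}(x)$ are linearly independent over $\mathbb Q$, since already the entries of its first column are. For $k=1$ the coefficients lie in $K=C(\theta)$, and the denominators are the numbers $\pi_{u,x}\in T_1$ of (2). Hence $y^{(2)}_v(x)\in T_1$. By induction, for $k\ge2$ both $y^{(k)}_u(x)$ and the coefficients lie in $T_{k-1}$. This proves (L2).

For (L1), genericity lets us treat the $\tau_{ui}$ as indeterminates over $K$. Each $\pi_{u,x}$ is irreducible, since as a polynomial in $\tau_{u0}$ it has degree one and constant coefficient $1$. Distinct pairs $(u,x)$ give distinct polynomials with constant term $1$, so no two are associate.

Suppose that a rational combination $\sum_{v,x}q_{v,x}y^{(2)}_v(x)$ lies in $C$. Lemma A.1 gives $\sum_vq_{v,x}\kappa^{(1)}_{vu}(x)=0$ for all $u$ and $x$. By the independence of the rows, all $q_{v,x}$ vanish. ∎

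*Proof of Theorem 1.* Combine Proposition 1 with Theorem 2 for $h=L$. A shallower network has $r\le s$, which gives $|\mathcal X|\le L(s+p)$. ∎

### A.5 Density models

*Proof of Theorem 3.* Extend the ladder of Proposition 1 by the level $y^{(L+2)}_1=1/(1+e^{f_\theta})$. This satisfies (L2) with $\alpha=0$ and $\kappa=\beta=1$, so we obtain a ladder of height $L+1\ge2$.

Suppose that $c$ captures $P$. Since $P$ has full support, ratios of values of $c_w$ converge to the corresponding ratios of $P$ along a suitable sequence of parameters.

In the energy-based case, add a parameter $\mu$ and define

$$c'_{w,\mu}(x)=\frac{c_w(\mathbf 0)}{c_w(\mathbf 0)+\mu\,c_w(x)}.$$

With $\mu=e^{f_\theta(\mathbf 0)}$, this converges to $1/(1+e^{f_\theta(x)})$. In the autoregressive case, the circuit

$$c'_w(x)=\frac{c_w(x,0)}{c_w(x,0)+c_w(x,1)}$$

has the same limit.

In both cases $c'$ has depth at most $L$, bottom rank at most $r$, and at most $s+1$ parameters. Theorem 2 with $h=L+1$ gives the claim. ∎

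*Proof of Corollary 1.* Whatever is captured with $L-1$ hidden layers is captured with $L$ and two more weights per output. Indeed, choose $z_0$ with $\varphi'(z_0)\ne0$. Then

$$\frac{\varphi(z_0+\delta z)-\varphi(z_0)}{\delta\,\varphi'(z_0)}\to z\qquad\text{as }\delta\to0,$$

so an extra unit can pass the output through.

For strictness, apply Theorem 3 to a target with one unit per layer. In the autoregressive case, let the first $n$ bits be uniform. A model with $L-1$ hidden layers has $r\le s$, and hence needs $s\ge2^n/(L+1)-p-1$, where $p=n+2L+1$. ∎

### A.6 Transformers

*Proof of Theorem 4.* Let $\theta\in\mathbb R^n$ be generic.

**The target.** Embed the start token as $(1,1,0,0)$, and the bit $x_j$ at position $j$ as $(1,0,\theta_j+x_j,0)$. This is a token embedding plus a positional embedding. Write $z_i$ for the current state at position $i$.

The score of query $i$ and key $j$ is $z_i[1]\,z_j[3]$ in the first layer, and $z_i[4]\,z_j[2]$ in all later layers. In every layer the value at position $j$ is $z_j[2]$, and the attention output is added to the fourth coordinate. Thus each layer adds the attention weight placed on the start token.

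Let $g_k(x)$ be the fourth coordinate at position $n$ after $k$ layers. With or without a causal mask,

$$g_1(x)=\frac1{1+\sum_{j=1}^n e^{x_j}e^{\theta_j}},\qquad g_{k+1}(x)=g_k(x)+1-\frac{n}{n+e^{g_k(x)}} .$$

The output logit is $g_{L+1}$.

**The target is a ladder.** Set $y^{(k+1)}_1=g_k$. The numbers $\tau_j=e^{\theta_j}$ are algebraically independent over $C$, and $e\in C$. The polynomials $1+\sum_je^{x_j}\tau_j$ have degree one and constant term $1$, and they are distinct for distinct $x$. They are therefore pairwise non-associate irreducibles, and Lemma A.1 gives (L1).

The recursion is (L2) with $\alpha=g_k+1$, $\kappa=-n$ and $\beta=n$. We obtain a ladder of height $L+1$ with $n$ parameters.

**The competing model.** The logit of an $L$-layer transformer is computed by an exponential circuit of depth at most $L$, whose depth-one exponential units are those of the first attention layer. The score of a first-layer head at positions $(i,j)$ depends on $x$ only through the two tokens at these positions. Hence $r\le4(n+1)^2H$. Theorem 2 with $h=L+1$ and $p=n$ concludes the proof. ∎

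**Smooth feed-forward blocks.** Suppose that each attention layer is followed by a feed-forward block with one hidden layer of SiLU or SwiGLU units. An $L$-layer transformer then has depth at most $2L$, with the same bound on $r$.

In the target, let each feed-forward block update the fourth coordinate by

$$g\mapsto g+g\,\sigma(g)=2g-\frac{g}{1+e^{g}} .$$

For SwiGLU, the linear branch reads the constant first coordinate. Since $g>0$ throughout, this update is a further level of the form (L2). The ladder now has height $2L+2$, and Theorem 2 gives

$$2^n\le4(n+1)^2H+(2L+1)s+(2L+2)n .$$
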